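# Generalized Factor Models with Strong Binary Signals: Fast Rates from Mixed Types

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Error bounds for generalized factor models deteriorate exponentially as the loadings of binary variables grow. We show that the factors then become easier to estimate. We assume $q\ge2$ factors with a density bounded above and below on a convex body, and binary variables whose threshold hyperplanes are similarly spread out. With $n$ subjects and $p\ge n^c$ noise-free binary variables, the minimax rate for recovering all factors up to a projective map is, within logarithmic factors,
$$\delta_{np}=p^{-1}+(pn^q)^{-1/(q+1)}+n^{-q}.$$
The rate is attained in polynomial time, also for logistic variables with loadings of norm at least $1/\delta_{np}$. Noise-free binary variables cannot remove the projective ambiguity. Adding $p_c\ge1$ Gaussian variables with nonvanishing loadings removes it at the nearly optimal cost $(np_c)^{-1/2}\sqrt{\log n}$. For logistic loadings of any common order $\beta$ above a constant, a restricted likelihood estimator has root mean squared error $(\beta m)^{-1/2}+m^{-1}$, where $m=\min(n,p)$, up to logarithmic factors and a projective map.

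**KEYWORDS:** Generalized factor model; Minimax rate; Mixed types; Projective rigidity; Strong signal; Uniform consistency

## 1. Introduction

For continuous variables, Bai and Ng (2002) established that latent factors can be estimated at the rate $\min(n,p)^{-1/2}$. Liu, Lin, Zheng, and Liu (2023) introduced the generalized factor model (GFM) for variables of mixed types and obtained the same rate. Related likelihood theory is due to Chen, Li, and Zhang (2019), Wang (2022), Chen and Li (2022), and Cui and Xu (2025). Recently, Huang and Gu (2026) proved oracle efficiency for a computable estimator.

These results rely on the smallest curvature of the log-likelihood. When binary variables have loadings of size $\beta$, that curvature is exponentially small in $\beta$. The theory therefore says least about the variables that depend most sharply on the factors. In the limit $\beta=\infty$, only the signs of a low-rank matrix are observed, and recovering the matrix is ill-posed (Davenport et al. 2014).

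In this article, we determine what strong binary variables reveal, under the distributional conditions of Section 3. There are three findings, all up to logarithmic factors.

1. Noise-free binary variables determine the factors up to one projective map, at the rate $\delta_{np}$. This rate is $1/p$ for $p\le n$ and improves until $p=n^{q^2}$, where it reaches $n^{-q}$. Thus the blessing of dimensionality discussed by Liu et al. (2023) has an exact limit in this setting.
2. The types complement each other. Take about $n$ Gaussian and $n$ noise-free binary variables. The Gaussian variables alone cannot beat the rate $n^{-1/2}$ for the standardized factors, and the binary variables alone admit no consistent estimator. Together they give the rate $n^{-1}$.
3. For every $\beta$ above a constant, the exponential loss can be replaced by a gain: the projective rate is $(\beta m)^{-1/2}+m^{-1}$.

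With observed factors, rates of the last form are known for logistic regression (Hsu and Mazumdar 2024; Kuchelmeister and van de Geer 2024). Poole (2000) proposed fitting unknown points and cutting planes to binary data. The closest theory is geometric and assumes that all orientations of a point set are known. Goaoc et al. (2018) proved a qualitative projective rigidity theorem for planar distributions, and Bárány, Pór, and Valtr (2021) proved quantitative rigidity for planar grids. Our initial step uses a limiting argument of the kind found in ordinal embedding (Kleindessner and von Luxburg 2014; Arias-Castro 2017). To our knowledge, the rates above are new. Some distributional assumption is needed for computation, since deciding whether a sign matrix has a realization of rank three is NP-hard (Bhangale and Kopparty 2015).

The main difficulty is that the informative constraints are sparse and one-sided. We arrange them into a directed graph, prove that it has short paths, and deduce that the estimation error varies slowly across subjects. A stability property of projective maps then identifies that error.

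Section 2 presents the model and the estimators, Section 3 the theory, and Section 4 a discussion. All proofs are in the Appendix.

## 2. Model and Estimation

### 2.1. Model

Let $h_1,\dots,h_n\in\mathbb R^q$ be the factors, with $q\ge2$ fixed and known. Given the factors and loadings, we observe independent binary and continuous variables with
$$P(x_{ij}=1)=\frac1{1+e^{-\beta_j\theta_{ij}}},\qquad \theta_{ij}=\mu_j+b_j^Th_i,\quad \|b_j\|=1,\quad j\le p,\tag{1}$$
$$y_{ij}\sim N(\alpha_j+d_j^Th_i,\ \sigma_j^2),\qquad j\le p_c.\tag{2}$$
This is the Bernoulli–Gaussian GFM, with each binary loading split into a strength $\beta_j$ and an oriented hyperplane $\gamma_j=(\mu_j,b_j)$. The strengths are unknown constants in $[\beta,\infty]$, with $\beta$ known. The value $\beta_j=\infty$ means $x_{ij}=1\{\theta_{ij}>0\}$.

If $p>n^{q^2}$, our estimators use only $n^{q^2}$ binary variables, which does not change the order of $\delta_{np}$. We therefore take $p\le n^{q^2}$ except in the lower bound. Put
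$$L=\log n,\quad s_{ij}=2x_{ij}-1,\quad \eta=2\log(np)/\beta,\quad w_0=m^{-1/(2q)}.$$

An invertible matrix $T$ defines a projective map $\Phi_T$ through $T(1,h^T)^T=t(h)\,(1,\Phi_T(h)^T)^T$. We call the map *$K$-regular* on a set if $\|T\|,\|T^{-1}\|\le K$ and $t\ge1/K$ on that set. Applying such a map to the points and the hyperplanes preserves the sign of every $\theta_{ij}$.

Points $\hat h_i$ *fit variable $j$ with tolerance $\xi$* if some $(\hat\mu_j,\hat b_j)$ with $\|\hat b_j\|=1$ satisfies $s_{ij}(\hat\mu_j+\hat b_j^T\hat h_i)\ge-\xi$ for all $i$. A variable is *balanced* if its proportion of ones lies in $[\pi_0,1-\pi_0]$, for a small constant $\pi_0$. The next result is a quantitative form of local identifiability.

**Proposition 1.** Assume (C1), (C2), and (C4) of Section 3, and $\beta\ge L^{23}$. There are constants $c_0,C>0$ such that the following holds with probability tending to one. Whenever $\epsilon=\max_i\|\hat h_i-h_i\|\le c_0$ and the $\hat h_i$ fit every balanced variable with tolerance $\xi\ge\eta$, some $T$ with $\|T-I\|\le C\epsilon$ satisfies
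$$\max_i\|\hat h_i-\Phi_T(h_i)\|\le C\min\{\xi+w_0,\ L\xi+L^C\delta_{np}\}.$$

### 2.2. Estimation

The tuning constants $K,K_1,K_2,C_0$ are large and $\epsilon_0,\tau$ are small. They are chosen in this order and depend only on $q$ and on $D,M$ in Section 3.

#### 2.2.1. The First Step: A Coarse Configuration

Let $\rho_{ik}=p^{-1}\sum_j|x_{ij}-x_{kj}|$. Choose a maximal $\tau$-separated set of subjects for this distance, called representatives. Search for positions $\tilde h_i\in\tau\mathbb Z^q$ of the representatives, of norm at most $K$, such that

- (a) $K^{-1}\rho_{ik}-K\tau\le\|\tilde h_i-\tilde h_k\|\le K\rho_{ik}+K\tau$;
- (b) $\tilde h_k$ is within $K\sqrt\tau$ of the segment $[\tilde h_i,\tilde h_l]$ whenever $\rho_{ik}+\rho_{kl}-\rho_{il}\le14\tau$.

Let $\hat h_i$ be the position of the representative nearest to subject $i$, and set $\epsilon=\epsilon_0$.

#### 2.2.2. The Second Step: Refinement by Linear Programming

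Repeat the following while $\epsilon\ge\epsilon_*=L^{C_0}\delta_{np}+L^3\eta$, using only balanced variables.

- For each $j$, find the unit normal $\tilde b_j$ of a hyperplane with which the current points fit variable $j$ with tolerance $2\sqrt q\,\epsilon$. This takes $2q$ linear programs, one for each face of $\{\|b\|_\infty=1\}$.
- Find $u_i,\mu'_j,b'_j$ that satisfy, with $\vartheta=\sqrt{\epsilon+w_0}$,
$$\|u_i\|_\infty\le\epsilon,\quad\|b'_j-\tilde b_j\|_\infty\le\vartheta,\quad s_{ij}(\mu'_j+b_j'^T\hat h_i+\tilde b_j^Tu_i)\ge-L\eta-q\epsilon\vartheta.\tag{3}$$
- Replace $\hat h_i$ by $\hat h_i+u_i$, and $\epsilon$ by $\epsilon/2$.

#### 2.2.3. The Third Step: Using the Continuous Variables

Let $\hat\kappa_i=(1,\hat h_i^T)^T$. Consider all $\nu\in n^{-q}\mathbb Z^{q+1}$ with $\|\nu\|\le K_2$ and $\min_i\nu^T\hat\kappa_i\ge1/K_2$. Let $P_\nu$ project onto the column space of the matrix with rows $\hat\kappa_i^T/(\nu^T\hat\kappa_i)$. This space contains the constant vector.

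Choose $\hat\nu$ to maximize $\|P_\nu Y\|_F$, where $Y=(y_{ij})$. Let $\hat H^*$, with rows $\hat h_i^*$, span the centered vectors in the range of $P_{\hat\nu}$, normalized by $n^{-1}\hat H^{*T}\hat H^*=I_q$.

### 2.3. Moderate Signals

Suppose $\beta\le\beta_j\le M\beta$ for all $j$. Run the first step, and also the second if $\beta\ge L^{23}$. Call the output $(\hat h_i,\epsilon)$.

If $\beta>m/L^2$, put $\check h_i=\hat h_i$. Otherwise, maximize the likelihood of (1) over all factors, hyperplanes, and strengths, subject to the following restrictions.

- The factors and the $\mu_j$ are bounded by $K$, and the strengths lie in $[\beta,M\beta]$.
- Some map that is $K_1$-regular on the candidate factors takes the $i$th of them to within $\epsilon$ of $\hat h_i$, for every $i$.

Let $\check h_i$ be the maximizing factors.

## 3. Asymptotical Theory

Fix a convex body $D\subset\mathbb R^q$ and a constant $M$. Let $\mathcal G$ be the set of oriented hyperplanes meeting $D$. Its uniform distribution is proportional to $d\mu$ times surface measure in $b$. We impose the following conditions.

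**(C1)** *Factors:* The $h_i$ are iid on $D$, with a density $g$ satisfying $1/M\le g\le M$.

**(C2)** *Binary variables:* Given the factors, the $\gamma_j$ are iid on $\mathcal G$, with a density in $[1/M,M]$ relative to the uniform distribution. This density may depend on the factors.

**(C3)** *Continuous variables:* $|\alpha_j|,\|d_j\|\le M$, $1/M\le\sigma_j\le M$, and $\sum_j\|d_j\|^2\ge p_c/M$.

**(C4)** *Dimension:* $n\to\infty$ and $p\ge n^c$ for a fixed $c>0$.

The densities are unknown and need not be smooth. Allowing the density in (C2) to depend on the factors reflects the treatment of loadings as unrestricted parameters in the GFM. Condition (C3) does not require the continuous loadings to span $\mathbb R^q$, so one continuous variable is enough. The upper bounds below hold uniformly over these models.

**Theorem 1** (Uniform rates from binary variables). Assume (C1), (C2), (C4), and $\beta\ge L^{23}$. With probability tending to one, the first two steps involve a search of bounded size and polynomially many linear programs of polynomial size, and
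$$\max_i\|\hat h_i-\Phi(h_i)\|\le L^C(\delta_{np}+\beta^{-1})$$
for a map $\Phi$ that is $K_1$-regular on $D$. The hyperplanes of the balanced variables given by the last program (3) are, after normalization, within $L^C(m^{-1}+\beta^{-1})$ of the images of the $\gamma_j$ under $\Phi$.

For $\beta\ge m$, the bound is at most $m^{-1}$ times a power of $L$. This is the square of the rate in Theorems 1 and 2 of Liu et al. (2023). The assumption $q\ge2$ is necessary: with one factor, every increasing transformation preserves noise-free binary data.

Let $h_i^\circ$ denote the factors standardized to have sample mean zero and sample covariance $I_q$, as in Condition (A1) of Liu et al. (2023).

**Theorem 2** (Uniform rate from mixed types). Under the conditions of Theorem 1, (C3), and $p_c\ge1$, with probability tending to one there is an orthogonal matrix $O$ such that
$$\max_i\|\hat h_i^*-Oh_i^\circ\|\le L^C(\delta_{np}+\beta^{-1})+C\sqrt{L/(np_c)}.$$

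**Theorem 3** (Lower bounds). Let $D$ be the unit ball, $M$ large, $\beta=\infty$, and $p_c\ge0$, and assume (C4). Fix $K_1$. There is $c>0$ such that, for large $n$ and any estimator $(\bar h_i)$, each of the following has probability at least $c$ under some model satisfying (C1)–(C3):

- (i) $\max_i\|\bar h_i-\Phi(h_i)\|\ge c\,\delta_{np}/L$ for every $\Phi$ that is $K_1$-regular on $D$;
- (ii) $\max_i\|\bar h_i-Oh_i^\circ\|\ge c\{\delta_{np}/L+(1+np_c)^{-1/2}\}$ for every orthogonal $O$.

Hence Theorems 1 and 2 are minimax optimal up to logarithmic factors, over strengths in $[\beta,\infty]$, whenever $\beta\ge1/\delta_{np}$.

*Remark 1.* The three terms of $\delta_{np}$ can be understood as follows. To detect a displacement $\delta$ of one subject, some hyperplane must pass within $\delta$ of it, which requires $p\delta\gtrsim1$. That hyperplane must also be held in place by $q$ other subjects, which requires $p\delta(n\delta)^q\gtrsim1$. Finally, such a nearly coplanar group must exist, which requires $n^q\delta\gtrsim1$.

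**Theorem 4** (Rates at all large signal strengths). Assume (C1), (C2), (C4), and $\beta_0\le\beta\le\beta_j\le M\beta$, where $\beta_0$ is a sufficiently large constant. With probability tending to one, the estimator of Section 2.3 satisfies
$$\Big\{n^{-1}\sum_i\|\check h_i-\Phi(h_i)\|^2\Big\}^{1/2}\le L^C\{(\beta m)^{-1/2}+m^{-1}\}$$
for a map $\Phi$ that is $C$-regular on $D$. Under (C3) and $p_c\ge1$, applying the third step to $\check h_i$ estimates $Oh_i^\circ$, for some orthogonal $O$, with the same root mean squared bound plus $C\sqrt{L/(np_c)}$.

*Remark 2.* For $p\le n$, this matches the limit for one subject when the loadings are known. Indeed, between Bernoulli laws with logits $t$ and $t+s$, the Kullback–Leibler divergence and the total variation distance integrate over $t$ to $s^2/2$ and $|s|$. For uniform hyperplanes, moving one factor by $\delta$ therefore costs at most $Cp\beta\delta^2$ in divergence and $Cp\delta$ in total variation.

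## 4. Discussion

Strong binary variables locate the subjects very precisely relative to one another. They leave $q$ global parameters undetermined beyond the usual affine ambiguity, and continuous variables estimate these from all $np_c$ entries.

Several restrictions remain. Condition (C2) requires loadings in all directions and so excludes simple structure. The search in the first step has bounded but possibly very large size, and we have not studied numerical performance. We do not claim that the maximization in Section 2.3 takes polynomial time, or that Theorem 4 is optimal when $p\gg n$.

## Appendix: Proofs

Constants $c,C$ may change from line to line. After a translation, $4B\subset D$ for a ball $B$ of radius $r$ centered at the origin. On bounded sets, regular maps change distances and tolerances by bounded factors.

### A.1. Preliminaries

In A.1–A.4, $\beta\ge L^{23}$, so $\eta\le L^{-21}$. The following hold with probability tending to one.

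- All $s_{ij}\theta_{ij}\ge-\eta$. The failure probability is at most $np\,e^{-\beta\eta}$.
- The points and the hyperplanes are $o(w_0)$-dense in $D$ and $\mathcal G$.
- Empirical frequencies of half-spaces converge uniformly.
- Every intersection of $D$ with two half-spaces that has volume at least $CL/n$ contains a sample point (Haussler and Welzl 1987).

For small $\pi_0$, every variable whose hyperplane meets $3B$ is then balanced. Conversely, a balanced hyperplane has points of $D$ at distance at least $c$ on both sides. It therefore meets $(1-c')D$, and passes through the center of a ball of fixed radius inside $D$.

**Lemma 1.** Suppose $\max_i\|\hat h_i-h_i\|\le\epsilon$ and $\hat\gamma_j$ fits a balanced variable with tolerance $\xi\ge\eta$, where $\epsilon,\xi$ are small. Then $\|\hat\gamma_j-\gamma_j\|\le C(\epsilon+\xi+L/n)$.

*Proof.* In the ball just described, the two hyperplanes assign opposite signs on a volume of at least $c\min(1,\|\hat\gamma_j-\gamma_j\|)$. Remove the points within $\eta$ of $\gamma_j$ or within $\epsilon+\xi$ of $\hat\gamma_j$, a volume of at most $C(\epsilon+\xi)$. The rest of the disagreement region contains no sample point, so its volume is at most $CL/n$. ∎

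### A.2. Stability of Projective Vector Fields

Let $\mathcal V$ be the space of fields $v(x)=v_0+Ax+(u^Tx)x$. For small $v$, the projective map $\Phi_v(x)=(x+v_0+Ax)/(1-u^Tx)$ equals $x+v(x)+O(\|v\|^2)$.

We use one geometric fact twice:

**(G)** For each $x\in D$, there are two points of $B/2$, at distance at least $r/4$ from $x$, whose lines to $x$ form an angle of at least $c$.

**Lemma 2.** Let $f:D\to\mathbb R^q$ be bounded. Suppose that on every chord of $D$ meeting $B$, the component of $f$ orthogonal to the chord is within $\omega$ of an affine function. Then $\|f-v\|_\infty\le C\omega$ for some $v\in\mathcal V$.

*Proof.* Fields in $\mathcal V$ satisfy the hypothesis with $\omega=0$. If the lemma fails, there are therefore $f_k$ with $\|f_k\|_\infty=\operatorname{dist}(f_k,\mathcal V)=1$ and $\omega_k\to0$.

Let $d=\|x-x'\|$ be small, take $z$ from (G), and put $y=x+\sqrt d\,(z-x)$. The lines $xy$ and $x'y$ meet $B$, and their directions differ by $O(\sqrt d)$. The approximating affine functions have bounded slopes. Hence the component of $f_k(x)-f_k(x')$ orthogonal to $z-x$ is $O(\sqrt d+\omega_k)$. Using both points in (G) bounds the whole vector.

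By the Arzelà–Ascoli argument, a subsequence converges uniformly to a continuous $f\notin\mathcal V$ that satisfies the hypothesis with $\omega=0$.

A mollification $\bar f$ satisfies the same hypothesis inside a slightly smaller ball than $B$. So its second derivative in any direction is parallel to that direction. This gives $\partial_k\partial_l\bar f^{\,s}=u_k\delta_{ls}+u_l\delta_{ks}$ for smooth functions $u_k$. Symmetry of third derivatives yields $\partial_ju_j=0$ and $2\partial_ju_k=\partial_ku_j$ for $j\ne k$; here we use $q\ge2$. Thus $u$ is constant and $\bar f\in\mathcal V$.

Since $\mathcal V$ has finite dimension, $f$ equals some $v\in\mathcal V$ on $B$. The component of $f-v$ orthogonal to any chord through the interior of $B$ then vanishes. By (G), $f=v$ on $D$, a contradiction. ∎

### A.3. A Graph of Constraints

A *template* of scale $\lambda\in\{L^{-2},L^{-7}\}$ consists of:

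- points $z_1\in D$ and $z_2\in2B$ with $\|z_1-z_2\|\ge r/4$, and a unit vector $a\perp z_2-z_1$;
- points $z_k=z_2+ru_k$ for $3\le k\le q$, where the $u_k$ are orthonormal and orthogonal to $a$ and $z_2-z_1$;
- a point $z_0=\sum_{k=1}^q\lambda_kz_k$, where $\lambda_k\ge\lambda$ and $\sum_k\lambda_k=1$.

A *link* of sign $\varsigma=\pm1$ and width $w$ consists of a variable $j$ and subjects $i_0,\dots,i_q$ such that $\|b_j-\varsigma a\|\le C\lambda^2$, $\|h_{i_k}-z_k\|\le C\lambda^2$, and
$$\theta_{i_0j}\in(\eta,\eta+w],\qquad\theta_{i_kj}\in[-\eta-w,-\eta)\quad(1\le k\le q).\tag{4}$$
We call $i_2,\dots,i_q$ its *pins*. A positive link gives an arrow $i_1\to i_0$, and a negative link gives an arrow $i_0\to i_1$.

**Lemma 3.** There is $w_1\le L^C\delta_{np}$ such that the following holds with probability tending to one. For every template and all distinct subjects $i,i'$ within $\lambda^3$ of $z_1$, there is a directed path from $i$ to $i'$ using links of both signs

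- (a) of length 2 and width $w_0$;
- (b) of length at most $2L$ and width $w_1$.

*Proof.* A $\lambda^3$-net of templates has at most $L^C$ elements. It suffices to treat one template, with radius $2\lambda^3$, and take a union bound.

*Geometry.* Choose coordinates $h=(h',h^{(q)})$ in which $z_1=0$, $a$ is the last axis, and $z_0$ lies on the first axis. Note that $\|z_0\|\ge c\lambda$. Let $\Gamma_\varsigma$ consist of the hyperplanes
$$\theta(h)=\mu+\varsigma\{t^Th'+(1-\|t\|^2)^{1/2}h^{(q)}\},\qquad|\mu|,\|t\|_\infty\le C'\lambda^2.$$
Take balls of radius $2\lambda^3$ around $z_0,z_1$, and of radius $C''\lambda^2$ around $z_2,\dots,z_q$, where $1\ll C'\ll C''$. These balls are disjoint.

For points in the first two balls, $\theta(h_{i_0})-\theta(h_{i_1})=\varsigma t_1\|z_0\|+O(\lambda^3)$. Let $w\le\lambda^3$. Whatever the other coordinates of $t$, this difference lies in $2\eta+[w/2,3w/2]$ on an interval of $t_1$ of length at least $cw$. Then an interval of $\mu$ of length at least $w/2$ satisfies (4) for $i_0$ and $i_1$. Moreover, for every hyperplane in $\Gamma_\varsigma$, the negative slab in (4) passes through the middle half of each pin ball. The $o(w_0)$-density of points and hyperplanes now gives (a).

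Choose one point in each of any $q$ balls. The matrix with rows $(1,h'^T)$ has smallest singular value at least $c\lambda$, and the nonlinear part of $\theta$ is $O(\lambda^4)$-Lipschitz in $t$. Hence a uniform element of $\Gamma_\varsigma$ satisfies (4) at $s\le q$ given points from distinct balls with probability at most $L^Cw^s$.

*Batches.* For a large constant $C_1$, put
$$n_1=\lfloor m/L^{C_1}\rfloor,\qquad p_1=\min\{\lfloor p/L^{C_1}\rfloor,n_1^{q^2}\},\qquad w_1=(p_1n_1^q)^{-1/(q+1)}.$$
Then $w_1\le L^C\delta_{np}$, and
$$n_1w_1\le1,\qquad p_1w_1^q\le1,\qquad p_1n_1^qw_1^{q+1}=1.\tag{5}$$
In the rest of this proof, $\lesssim$ hides a power of $L$ that does not depend on $C_1$.

By (C2), each $\gamma_j$ can be generated so that, with probability $1/M$, it is uniform and independent of the factors. We use only these variables. Condition on which of them lie in $\Gamma_\pm$, on which subjects lie in each ball, and on the positions in the first two balls.

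Let $A_1$ consist of $i,i'$ and the first $n_1-2$ other subjects in the ball around $z_1$. Let $A_0$ consist of the first $n_1$ subjects in the ball around $z_0$. By (5), Chernoff's inequality, and a net of slabs, we may assume that every slab of width $w_1$ contains $\lesssim1$ members of $A_0\cup A_1$.

A *batch* consists of $p_1$ variables from $\Gamma_\varsigma$ and $n_1$ subjects from each pin ball. Disjoint batches are independent. For large $C_1$, the number of available batches exceeds any prescribed power of $L$.

*One batch.* Fix $i_0\in A_0$ and $i_1\in A_1$. There are $p_1n_1^{q-1}$ potential links between them, each present with probability $\gtrsim w_1^{q+1}$.

Condition on one such link, including its hyperplane and pins. We bound the expected number of links through $i_1$ in three cases.

- Links with the same variable contribute $\lesssim(1+n_1w_1)^{q-1}\lesssim1$, by the slab bound.
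- Links with another variable and exactly $s\le q-2$ shared pins contribute $\lesssim p_1n_1w_1^{s+2}(n_1w_1)^{q-1-s}\le1$.
- Links with another variable and all pins shared contribute $\lesssim p_1w_1^q\le1$. Here we use the $q$ constraints at $i_1$ and the pins, followed by the slab bound.

The same bounds hold for links through $i_0$.

Give the links independent uniform priorities. Keep a link if it outranks all others that share its $i_0$ or its $i_1$. The kept links form a matching. By Jensen's inequality and (5), each pair in $A_0\times A_1$ is matched with probability at least $1/(n_1\Lambda)$, where $\Lambda\lesssim1$.

*Growth.* Let $S\subset A_1$ be determined by earlier batches, and use $\lceil\Lambda L^2\rceil$ new positive batches. If $|S|\ge n_1/4$, each member of $A_0$ receives an arrow from $S$, except with probability at most $e^{-L^2/4}$.

Suppose instead that $|S|<n_1/4$. While fewer than $2|S|$ members of $A_0$ have been reached, a batch adds $X\le|S|$ new ones, with conditional mean at least $|S|/(2\Lambda)$. Thus the conditional mean of $e^{-X/|S|}$ is at most $e^{-1/(4\Lambda)}$. At least $2|S|$ members are therefore reached, except with probability at most $e^{2-L^2/4}$.

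Negative batches act in the same way from $A_0$ to $A_1$. Starting from $\{i\}$ and alternating, we reach all of $A_1$ within $2L$ rounds. This uses $\lesssim1$ batches, and the failure probabilities permit a union bound over $i,i'$. ∎

### A.4. Proof of Proposition 1

We may assume $\xi\le\epsilon$. Put $e_i=\hat h_i-h_i$, and let $(w,\ell)$ be either $(w_0,2)$ or $(w_1,2L)$.

For a link, write $h_{i_0}=\sum_{k\ge1}\lambda_k'h_{i_k}+tb_j$ with $\sum_k\lambda'_k=1$. Then $\lambda_k'=\lambda_k+O(\lambda^2)>0$, and $0<t\le2(\eta+w)$ by (4). Variable $j$ is balanced, and its observed signs agree with (4). The fit therefore gives
$$\hat b_j^T\Big(tb_j+e_{i_0}-\sum_k\lambda'_ke_{i_k}\Big)\ge-2\xi.$$
By Lemma 1, $\hat b_j=\varsigma a+O(\epsilon+L^{-2})$, so
$$\varsigma a^T\Big(e_{i_0}-\sum_k\lambda_ke_{i_k}\Big)\ge-C\omega,\qquad\omega=\xi+w+\epsilon(\epsilon+L^{-2}).\tag{6}$$

First take scale $L^{-2}$ and $\lambda_2=\dots=\lambda_q=L^{-2}$. By (6), $a^Te$ decreases by at most $C\omega$ along each arrow. Lemma 3 and (G) give
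$$\|e_i-e_{i'}\|\le C\ell\omega\quad\text{whenever }\|h_i-h_{i'}\|\le L^{-6}.\tag{7}$$

Let $f(x)$ be the error at the sample point nearest to $x$. Now take scale $L^{-7}$, with weights within $O(L^{-7})$ of $(1-t,t,0,\dots,0)$. Links of both signs exist, so (6) and (7) give
$$\big|a^T\{f((1-t)z_1+tz_2)-(1-t)f(z_1)-tf(z_2)\}\big|\le C\ell\omega,\qquad0\le t\le1.$$
Every chord meeting $B$ is the union of two such segments $[z_1,z_2]$ that overlap on its intersection with $2B$. Lemma 2 therefore yields $v\in\mathcal V$ with $\|f-v\|_\infty\le C\ell\omega$.

When $\ell\omega\le\epsilon$, applying $\Phi_v^{-1}$ to the fit leaves an error of at most $C\ell\omega$ and multiplies the tolerance by $1+O(\epsilon)$. With $\ell=2$ and $c_0$ small, repeating this halves the error until it is at most $C(\xi+w_0)$. The corrections form a geometric series, so their composition is within $C\epsilon$ of the identity.

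If $\xi\ge w_0$, both asserted bounds follow. Otherwise the error is now below $L^{-2}$. Using $\ell=2L$, it continues to halve until it is at most $CL(\xi+w_1)$. ∎

### A.5. Proof of Theorem 1

*First step.* Given the factors, let $\varrho(x,y)$ be the probability that $\gamma_j$ separates $x$ and $y$. Under the uniform distribution, this probability is proportional to $\|x-y\|$. Thus $\varrho$ is a metric comparable to Euclidean distance, and it is additive along segments.

The excess $\varrho(x,y)+\varrho(y,z)-\varrho(x,z)$ is twice the probability of separating $y$ from both $x$ and $z$. It is therefore at least $c$ times the Euclidean excess.

Hoeffding's inequality gives $\rho_{ik}=\varrho(h_i,h_k)+O(1/\beta)+o_P(1)$ uniformly. For $\beta\ge\beta_0$, we may assume this error is at most $\tau/2$ and that the sample is $\tau/2$-dense for $\varrho$. The number of representatives is then bounded, and their rounded true positions satisfy (a) and (b).

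For small $\tau$, every solution is within $\epsilon_0$ of a $(K_1/2)$-regular map. Otherwise take counterexamples with $\tau\to0$, and extend them to $D$ through nearest sample points. By (a), a subsequence converges uniformly to a bi-Lipschitz map $F$. Representatives of three ordered collinear points have excess at most $14\tau$. So by (b), $F$ maps segments into segments.

A continuous injection of a connected open subset of $\mathbb R^q$, $q\ge2$, that maps collinear points to collinear points is projective (Shiffman 1995). Write $F=\Phi_T$ with $t(0)=1$. Its Jacobian determinant $\det T/t^{q+1}$ and its values are bounded, and that determinant is bounded away from zero. Hence $F$ is regular, with a constant determined by $K,D,M$. This is a contradiction.

*Second step.* Suppose $\max_i\|\hat h_i-\Phi(h_i)\|\le\epsilon$, where $\Phi$ is $K_1$-regular and $\epsilon\ge\epsilon_*$. The images of the true hyperplanes fit the current points with tolerance $\epsilon+C\eta\le2\epsilon$. So $\tilde b_j$ can be found, and by Lemma 1 it is within $\vartheta$ of the image normal.

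It follows that the image hyperplanes and $u_i=\Phi(h_i)-\hat h_i$ satisfy (3). Conversely, every solution of (3) fits the balanced variables with tolerance $\xi\le C(L\eta+\epsilon\vartheta)$.

Pull the solution back by $\Phi$ and apply Proposition 1. Use its first bound if $\epsilon\ge L^{-4}$, and its second bound otherwise. In both cases the new error is at most $\epsilon/2$, after changing $\Phi$ by $O(\epsilon)$. These changes sum to $O(\epsilon_0)$, so $\Phi$ remains $K_1$-regular.

After $O(L)$ rounds the error is below $\epsilon_*$. Lemma 1 gives the statement about hyperplanes. ∎

### A.6. Proof of Theorem 2

Condition on the factors and the binary data, and write $\Phi=\Phi_T$ and $\epsilon=\epsilon_*$. For an admissible $\nu$, define $u=u(\nu)$ by $\nu^TT(1,h^T)^T\propto1+u^Th$. Let $P(u)$ project onto the column space of the matrix with rows $(1,h_i^T)/(1+u^Th_i)$. The denominators are bounded above and below, so
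$$\|P_\nu-P(u)\|_F\le C\epsilon,\qquad\|P(u)-P(0)\|_F\le C\|u\|.$$
Rounding the first row of $T^{-1}$ gives an admissible $\nu_0$ with $\|u(\nu_0)\|\le C\epsilon$.

Multiplying $\alpha_j+d_j^Th$ by $1+u^Th$ produces the quadratic term $(d_j^Th)(u^Th)$. Its empirical distance from affine functions is at least $c\|d_j\|\|u\|$, because the empirical Gram matrix of monomials of degree at most two is well conditioned. Write $Y=S+E$, where $S$ is the mean. By (C3),
$$\|(I-P(u))S\|_F^2\ge c\,np_c\|u\|^2.$$

The matrix $\Delta=P_\nu-P_{\nu_0}$ has trace zero, and $\|\Delta\|_F\le C(\|u\|+\epsilon)$. Gaussian and chi-squared tail bounds give, uniformly over the polynomially many $\nu$,
$$|\langle\Delta S,E\rangle|+|\operatorname{tr}(E^T\Delta E)|\le C(\|u\|+\epsilon)\sqrt{np_cL}.$$
Comparing residual sums of squares at $\hat\nu$ and $\nu_0$ yields $\|u(\hat\nu)\|\le C\{\epsilon+\sqrt{L/(np_c)}\}$.

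Each vector $\hat\kappa_i/(\hat\nu^T\hat\kappa_i)$ is thus within this order of a common, well-conditioned linear image of $(1,h_i^T)^T$. Centering and orthonormalizing completes the proof. ∎

### A.7. Proof of Theorem 3

*(i)* Let the factors be uniform, and let the continuous variables load only on the second coordinate. Reveal $h_2,\dots,h_n$. Put $\delta=\delta_{np}/L$, and obtain $h_1^\flat$ by rounding the first coordinate of $h_1$ to $\delta\mathbb Z$. We work on the event that $h_1^\flat\in D/2$ and that the convex hull of the other points contains $3D/4$. Its probability is bounded below.

*Comparing pattern probabilities.* For a sign pattern $s$, let $m_s(x)$ be its probability under a uniform hyperplane when subject 1 is at $x\in3D/4$. If $s_2,\dots,s_n$ are all equal, this does not depend on $x$. Otherwise, define
$$\mathcal K_s=\{(\mu,b):\|b\|\le1,\ s_i(\mu+b^Th_i)\ge0\text{ for }i\ge2\},\qquad R_s(x)=\max_{\mathcal K_s}s_1(\mu+b^Tx).$$
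The set $\mathcal K_s$ is compact and convex. The probability $m_s(x)$ is proportional to the volume of its part where $s_1(\mu+b^Tx)\ge0$.

If $\|x-x'\|\le\delta$, contracting that part toward the maximizer for $x'$ gives
$$m_s(x')\ge\{1+\delta/R_s(x')\}^{-(q+1)}m_s(x).$$
Also $R_s$ is 1-Lipschitz. Hence $m_s(h_1)$ and $m_s(h_1^\flat)$ are within a factor of two, unless both values of $R_s$ are at most $t=C\delta$. Let $W(x)$ be the sum of $m_s(x)$ over patterns with $R_s(x)\le t$.

*Exceptional patterns.* Suppose $m_s(x)>0$ and $R_s(x)\le t$. The Lagrange conditions give
$$s_1(1,x^T)+\sum_{i\ge2}\lambda_is_i(1,h_i^T)=R_s(x)(0,b_*^T),\qquad\lambda_i\ge0,\quad\|b_*\|=1.$$
The active vectors lie in a $q$-dimensional space. By Carathéodory's theorem, at most $q$ multipliers need be nonzero. The first coordinate shows that the largest is at least $1/q$.

Rescale by that multiplier. We obtain $q$ subjects and a vector $\zeta$ with $\|\zeta\|_\infty=1$ such that every hyperplane $\theta$ with pattern $s$ satisfies
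$$\Big\|\sum_i\zeta_i(h_i-x)\Big\|\le qt,\qquad|\theta(x)|\le t,\qquad|\zeta_i\theta(h_i)|\le qt.\tag{8}$$

Round $\zeta$ to a grid of mesh $t$, which has $O(t^{1-q})$ points. This changes only the constants in (8). For each grid point, the first constraint has probability $O(t^q)$. Therefore $P\{W(x)>0\}\le Cn^qt$.

Next fix a hyperplane with $|\theta(x)|\le t$, an event of probability $O(t)$. The components of the first constraint parallel to it contribute a factor $Ct^{q-1}$. The last constraints contribute $\prod_i\min(1,Ct/|\zeta_i|)$. Summing over the grid gives at most $Ct^qL^{q-1}$. Thus
$$EW(x)\le Ct\min\{1,(nt)^qL^{q-1}\}.$$
Whichever term dominates $\delta_{np}$, either $pEW(x)\to0$ or $P\{W(x)>0\}\to0$, uniformly in $x$.

*The model.* Give the hyperplanes with a nonexceptional pattern $s$ the weight $m_s(h_1^\flat)/m_s(h_1)$, give the others weight one, and normalize. Off our event, use the uniform distribution. The density lies in $[1/4,4]$, so (C2) holds.

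The binary data are within total variation $Cp\{W(h_1)+W(h_1^\flat)\}=o_P(1)$ of a law that depends on $h_1$ only through $h_1^\flat$. Every estimator of $h_1$ therefore errs by $\delta/4$ with probability bounded below.

Finally, two $K_1$-regular maps that differ by at most $\epsilon$ at $h_2,\dots,h_n$ differ by at most $C\epsilon$ on $D$. This holds because their difference has a quadratic numerator and a denominator bounded above and below. An estimator with projective error $\epsilon$ can thus be aligned with the revealed points to estimate $h_1$ within $C\epsilon$. This proves (i).

*(ii)* Standardization is a regular affine map with probability tending to one, so (i) gives the first term. For the second, consider the projective automorphism of the ball
$$\Psi_t(h)=\big(h^{(1)}+t,\ \sqrt{1-t^2}\,h^{(2)},\dots,\sqrt{1-t^2}\,h^{(q)}\big)\big/(1+th^{(1)}).$$
Couple uniform factors and hyperplanes with their images under $\Psi_t$. In both models, let each continuous variable be the first factor plus standard normal noise.

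For small $t$, both models satisfy the conditions. Their binary data coincide, and the conditional divergence between their continuous data is at most $Cnp_ct^2$. The first coordinate of $\Psi_t(h)$ is $h^{(1)}+t\{1-(h^{(1)})^2\}+O(t^2)$, which has empirical distance at least $ct$ from affine functions. Le Cam's two-point bound with $t=c(1+np_c)^{-1/2}$ completes the proof. ∎

### A.8. Proof of Theorem 4

For $\beta>m/L^2$, apply Theorems 1 and 2. Otherwise put $w=L^2/m\le1/\beta$. By A.5, the true parameter is feasible, and $\epsilon\le\min(\epsilon_0,L^C/\beta)$.

The restrictions provide a regular map $\Psi$ for which $e_i=\Psi(\check h_i)-h_i$ satisfies $\max_i\|e_i\|\le C\epsilon$. Define $\|e\|_n^2=n^{-1}\sum_i\|e_i\|^2/g(h_i)$. By the inverse function theorem, composing $\Psi$ with some $\Phi_v$, $\|v\|\le C\epsilon$, makes $e$ orthogonal to $\mathcal V$ in the corresponding inner product.

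*Likelihood.* Let $\mathsf h_{ij}^2$ be one minus the Hellinger affinity between the true and fitted Bernoulli laws. The bounded parameter set has a net of logarithmic size $C(n+p)L$ that approximates all logits within $1/(np)$. At each net point, the square root of the likelihood ratio has mean at most $\exp(-\sum\mathsf h_{ij}^2)$. Markov's inequality and a union bound give, at the maximizer,
$$\sum_{i,j}\mathsf h_{ij}^2\le C(n+p)L.\tag{9}$$

*Determinants.* For a $(q+1)$-tuple $I$ of subjects, let $\check D_I$ be the determinant with rows $(1,\check h_i^T)$. Let $\ell_I(e)$ be the derivative, in direction $e$, of the determinant with rows $(1,h_i^T)$. For any array $F_I$, put
$$\mathcal A_jF=\frac\beta2\int_{-1/\beta}^{1/\beta}(nw)^{-(q+1)}\sum_{I:\ |\theta_{ij}-t|\le w/2\ \forall i\in I}F_I\,dt.$$

For the tuples in this sum, expanding the determinant gives $|\check D_I|\le L^C/\beta$ and
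$$|\ell_I(e)|\le C\Big(|\check D_I|+w+\epsilon\sum_{i\in I}\|e_i\|\Big).$$
Let $\Delta_I$ be the largest logit error of variable $j$ on $I$. The points $\check h_i$, $i\in I$, lie within $C(w+\Delta_I/\beta)$ of the hyperplane where the fitted logit equals $\beta_jt$. The true logits on $I$ are bounded, so $\min(1,\Delta_I^2)\le C\sum_{i\in I}\mathsf h_{ij}^2$. Hence
$$\check D_I^2\le Cw^2+L^C\beta^{-2}\sum_{i\in I}\mathsf h_{ij}^2.$$

With probability tending to one, every slab of width $w$ contains at most $Cnw$ subjects. Also, each subject has $|\theta_{ij}|\le2/\beta$ for at most $Cp/\beta$ variables. Summing and using (9),
$$Q(e):=p^{-1}\sum_j\mathcal A_j\{\ell(e)^2\}\le L^C/(\beta m)+C\epsilon^2\|e\|_n^2.\tag{10}$$
It remains to show that $Q(e)\ge c\|e\|_n^2$ for all $e\perp\mathcal V$.

*A population form.* Let $\psi(\gamma)\ge0$ be continuous, and positive exactly on hyperplanes meeting the interior of $2B$. Put $\chi(x_0,\dots,x_q)=\prod_{k<l}\|x_k-x_l\|^2$, and define
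$$Q_\infty(f)=\int\psi(\gamma)\int_{(D\cap\gamma)^{q+1}}\chi(x)\,\ell_x(f)^2\,dx\,d\gamma.$$
Expanding the square gives
$$Q_\infty(f)=\int f^TJf+\iint f(x)^TN(x,y)f(y).$$

The matrix $J(x)$ is continuous and positive definite on $D$, since it integrates $bb^T$ with positive weight over an open set of normals. The hyperplanes within $w/2$ of both $x$ and $y$ have measure at most $Cw^2/\|x-y\|$. The factor $\chi$ cancels this singularity, so $N$ is continuous and vanishes on the diagonal.

If $Q_\infty(f)=0$, nonnegativity of the form gives $Jf=-Nf$, so $f$ is continuous. For $x_0=\sum_k\lambda_kx_k$ in a hyperplane with normal $b$, the quantity $\ell_x(f)$ is proportional to $b^T\{f(x_0)-\sum_k\lambda_kf(x_k)\}$. Lemma 2 with $\omega=0$ then gives $f\in\mathcal V$.

*Passing to the sample.* Take the expectation of $Q$ given the factors. Inserting the bounded weights $\psi$, $\chi$, and $1/g(h_i)$ bounds it below by a constant times a discrete version of $Q_\infty$.

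Since $nw\ge L^2$, Bernstein's inequality and a net of slabs show that $(nw)^{-1}\sum_iP(h_i)/g(h_i)$, summed over the slab around $\gamma$, converges to $\int_{D\cap\gamma}P$. This holds for each fixed polynomial $P$, uniformly on the support of $\psi$. Apply it to the indices that do not carry a factor of $e$. The discrete form becomes
$$\frac1n\sum_i\frac{e_i^TJ(h_i)e_i}{g(h_i)}+\frac1{n^2}\sum_{i,k}\frac{e_i^TN(h_i,h_k)e_k}{g(h_i)g(h_k)}+o_P(1)\|e\|_n^2,\tag{11}$$
uniformly in $e$.

Suppose (11) tends to zero along unit vectors $e\perp\mathcal V$, for samples on which these laws of large numbers hold. Along a subsequence, the measures $n^{-1}\sum_ie_i\delta_{h_i}/g(h_i)$ converge weakly to $f\,dx$, with $f\in L^2(D)$ and $f\perp\mathcal V$. The first term in (11) is lower semicontinuous under this convergence, and the second converges. Thus $Q_\infty(f)=0$, and so $f=0$. The second term then tends to zero while the first is at least $c$, a contradiction.

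Hence the conditional mean of $Q$ is at least $c\|\cdot\|_n^2$ on $\mathcal V^\perp$. Given the factors, the forms $\mathcal A_j\{\ell(\cdot)^2\}$ are independent, nonnegative, and at most $Cw^{-1}\|\cdot\|_n^2$. By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), their average has smallest eigenvalue at least $c/2$ on $\mathcal V^\perp$, except with probability $nq\,e^{-c'pw}\to0$.

For small $\epsilon_0$, (10) now proves the first assertion. The bounds on projections in A.6 require only root mean squared error, provided the uniform error is small. That argument therefore proves the second assertion. ∎
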